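# Exact Calibration of Tests for 2 × n Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The $2\times n$ contingency tables with given margins and total $N$ can be counted and sampled in time polynomial in $N$. We ask how long it takes to compute the exact distribution of a test statistic on these tables, and find that the answer depends on the statistic. For Fisher's statistic and the likelihood ratio, tail probabilities and point probabilities can be computed in time $\exp(O(N^{1/2}))$. For $\chi^2$, we compute point probabilities in time $\exp(O((N\ln N)^{1/3}))$. We prove that the exponents $1/2$ and $1/3$ are both optimal, unless satisfiability of formulas with $k$ clauses can be decided in time $\exp(O(k^{1-\delta}))$ for some $\delta>0$.

## 1. INTRODUCTION

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be lists of positive integers with a common sum $N$, and write $\Sigma_{rc}$ for the set of nonnegative integer tables with these row and column sums. A conditional test compares an observed table with a random member of $\Sigma_{rc}$ by means of a statistic. Three classical choices are

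$$W(T)=\prod_{i,j}T_{ij}!,\qquad V(T)=\prod_{i,j}T_{ij}^{\,T_{ij}},\qquad \chi^2(T)=\sum_{i,j}\frac{(T_{ij}-r_ic_j/N)^2}{r_ic_j/N},$$

where $0^0=1$. Fisher's exact test orders the tables by $W$, and the likelihood ratio test orders them by $V$. Under independence, $T$ has the hypergeometric probability $\prod r_i!\prod c_j!/(N!\,W(T))$. Diaconis and Efron [6] use the uniform distribution instead. All of our results hold for either distribution.

Given $r$, $c$, and a rational $t$, the *calibration problem* is to compute the probability that the statistic is smaller than $t$. The *point problem* is to compute the probability that it equals $t$. Point probabilities are needed for randomized tests and mid-$p$-values [2]. Each statistic takes its values in an easily computed arithmetic progression, so two calibrations solve the point problem. We write $t$ in binary and suppress factors polynomial in its length.

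Hernek [10] proved that a simple random walk samples $2\times n$ tables in time polynomial in $N$. The motivation given there is that exact calibration by enumeration is too slow. The same paper observes that dynamic programming counts these tables in time polynomial in $N$. This raises a question: how far can dynamic programming replace enumeration in the calibration itself, and what is the best possible running time in terms of $N$?

Define the *exponent* of a problem to be the infimum of those $a$ for which it can be solved in time $\exp(O(N^a))$. Our results are shown in Figure 1. The upper bounds are unconditional. The lower bounds assume the Satisfiability Hypothesis of Stearns and Hunt [16], stated in Section 3.

| Statistic | Point problem | Calibration problem |
|---|---|---|
| Fisher, $W$ | $1/2$ | $1/2$ |
| Likelihood ratio, $V$ | $1/2$ | $1/2$ |
| Pearson, $\chi^2$ | $1/3$ | between $1/3$ and $1/2$ |

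*Fig. 1. Exponents for tables with two rows.*

For $W$ and $V$, the upper bound holds for any number of rows, so two rows are already as hard as the general case. Their lower bound holds even when $t$ is the value at a given table. In particular, reporting the $p$-value and the mid-$p$-value of Fisher's test for a $2\times n$ table is a problem of exponent exactly $1/2$.

In related work, Mehta and Patel [13] introduced the network algorithm for Fisher's test, and Agresti [2] surveys exact methods. Dyer, Kannan, and Mount [8] showed that counting $2\times n$ tables is #P-hard when the margins are written in binary. Liu and Meng [12], who also report independent work of Panova, proved hardness for unary margins and an unbounded number of rows. Neither result excludes time polynomial in $N$ for two rows. The closest precedent for our treatment of $\chi^2$ is due to Wojtczak [17], who used prime denominators to show that subset sum with rational weights is strongly NP-complete. Such hardness proofs can afford any polynomial growth in the size of the instance. To identify an exponent, we must fit a formula with $k$ clauses into a table of total close to $k^2$, or close to $k^3$ for $\chi^2$. We know of no earlier determination of these exponents.

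## 2. THE ALGORITHMS

The algorithm for $W$ and $V$ is a form of the network recursion of [13]. We include it in order to count its states.

**Theorem 1.** *For any number of rows, the calibration and point problems for $W$ and $V$ can be solved in time $\exp(O(\sqrt N))$.*

*Proof.* Both statistics, and both probabilities, are determined by the margins and the multiset of nonzero entries. It therefore suffices to count the tables having each multiset.

Fill the columns in order. Within a column, always fill next the empty cell whose row has the largest remaining sum, breaking ties by index. A state consists of the column index and three multisets:

- the nonzero entries written so far;
- the remaining sums of the rows already treated in this column;
- the remaining sums of the other rows.

The state determines which values may be written next and which state each value leads to. Thus tables correspond to paths in an acyclic network, and these paths can be counted by dynamic programming. Apart from zeros, each multiset is a partition of an integer at most $N$. There are $\exp(O(\sqrt N))$ such partitions, and hence $\exp(O(\sqrt N))$ states. ∎

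From now on $m=2$. A table is determined by its first row $x=(x_1,\dots,x_n)$, and

$$\chi^2=\frac{N^2}{r_1r_2}\Big(S(x)-\frac{r_1^2}{N}\Big),\qquad\text{where } S(x)=\sum_{j=1}^n\frac{x_j^2}{c_j}\in[0,N].$$

We may therefore work with $S$. The probability of $x$ is proportional to $\prod_j w_j(x_j)$, where $w_j(x)=1$ in the uniform case and $w_j(x)=\binom{c_j}{x}$ in the hypergeometric case. The normalizing constant is the coefficient of $u^{r_1}$ in $\prod_j\sum_{x=0}^{c_j} w_j(x)u^x$, which can be computed in polynomial time.

If $J$ is a set of columns whose sums all divide $D$, then the polynomial

$$\prod_{j\in J}\ \sum_{x=0}^{c_j}w_j(x)\,u^x\,v^{Dx^2/c_j}\tag{1}$$

can be expanded in time polynomial in $N$ and $D$. Taking all the columns and $D=\operatorname{lcm}(c_1,\dots,c_n)$ gives the whole distribution of $\chi^2$. By Landau's bound on the least common multiple of integers with sum $N$, this solves the calibration problem in time $\exp(O(\sqrt{N\ln N}))$.

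The distribution can really be this large. If the $c_j$ are the first $n$ odd primes, the rows with $0\le x_j<c_j/2$ have distinct values of $S$. By the prime number theorem, some choice of $r_1$ then gives $\exp((1+o(1))\sqrt{N\ln N})$ values. Nevertheless, the probability of any one value can be found much faster.

**Theorem 2.** *For two rows, the point problem for $\chi^2$ can be solved in time $\exp(O((N\ln N)^{1/3}))$.*

*Proof.* Assume $N\ge3$. Let $Y=(N\ln N)^{1/3}$ and $D=\operatorname{lcm}(c_1,\dots,c_n)$. Call a prime $p\mid D$ *private* if $p>Y$ and, whenever $p\mid c_j$, the quotient $c_j/p$ has no prime factor above $Y$. Write $D=Q\prod p$, the product being over the private primes. None of these primes divides $Q$.

A prime factor of $Q$ either is at most $Y$ or divides a column sum that has two prime factors above $Y$, counted with multiplicity. There are at most $N/Y^2$ such columns, and none has three such factors. Every prime power dividing $Q$ is at most $N$. Hence, with $\pi$ the prime counting function,

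$$\ln Q\le\big(\pi(Y)+2N/Y^2\big)\ln N=O(Y).$$

No column sum is divisible by two private primes. The columns thus split into a group $J_p$ for each private $p$, whose sums divide $pQ$, and a remaining group $J_0$, whose sums divide $Q$. Write $S=S_0+\sum_pS_p$ accordingly.

Suppose we want the probability that $S=t$. It is zero unless $t\in D^{-1}\mathbb Z$. In that case, partial fractions give

$$t=t_0+\sum_p\tau_p/p,\qquad t_0\in Q^{-1}\mathbb Z,\quad \tau_p\in\{0,\dots,p-1\},$$

and the equation $S=t$ becomes

$$S_0+\sum_p(S_p-\tau_p/p)=t_0 .$$

Only one term of this equation can have $p$ in its denominator. Every solution therefore satisfies $S_p-\tau_p/p\in Q^{-1}\mathbb Z$ for each $p$.

Expand (1) for $J_p$ with denominator $pQ$, and discard the terms that violate this condition. In the remaining terms, replace the exponent of $v$ by the integer $Q(S_p-\tau_p/p)$. Multiply the resulting Laurent polynomials together with (1) for $J_0$, taken with denominator $Q$. The coefficient of $u^{r_1}v^{Qt_0}$ is the total weight of the tables with $S=t$. In these products all exponents have absolute value at most $NQ$, and all coefficients are at most $2^N$. The running time is thus polynomial in $N$ and $Q$. ∎

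## 3. BOUNDING THE RUNNING TIME FROM BELOW

By a *formula* we mean a conjunction of clauses, each on at most three distinct variables. The *Satisfiability Hypothesis* says that there is no $\delta>0$ for which satisfiability of formulas with $k$ clauses can be decided in time $\exp(O(k^{1-\delta}))$. It is weaker than the exponential time hypothesis, which we do not assume; see [14] for the present standing of the two.

We start from two known reductions. The first is contained in the proof of [5, Theorem 1.3(ii)], which refines Valiant's reduction to the permanent.

**Theorem 3 (Dell, Husfeldt, Marx, Taslaman, and Wahlén).** *Counting the satisfying assignments of a formula with $k$ clauses reduces in polynomial time to counting the perfect matchings of polynomially many simple bipartite graphs, each with $O(k\ln k)$ edges.*

The second is the nearly linear PCP theorem of Dinur [7], which builds on work of Ben-Sasson and Sudan, combined with the bounded occurrence reduction of [15].

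**Theorem 4 (Dinur).** *There are constants $\kappa>0$ and $\Delta\ge3$ and a polynomial time algorithm with the following property. It converts a formula with $k_0$ clauses into one with $k\le k_0(\ln k_0)^{O(1)}$ clauses, in which each variable occurs at most $\Delta$ times. If the original formula is satisfiable, so is the new one. Otherwise, every assignment falsifies at least $\kappa k$ of the new clauses.*

Sections 3.1 and 3.2 treat $W$ and $V$, and Section 3.3 treats $\chi^2$. Throughout, $k$ is sufficiently large in terms of the fixed parameters, on which implied constants may also depend.

### 3.1. The Labeling

We shall label the vertices of a graph by integers and make a column out of the two labels on each edge. The column sums must then force the labels to be paired as in the graph. If all sums of two labels were required to be distinct, the labels would have to be of order $k^2$. A weaker condition suffices, and it can be met with labels close to $k$.

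Call an injective labeling $v\mapsto a_v$ of a graph *rigid* if there is a real function $\phi$ on the vertices with the following property. For every edge $uv$ and all vertices $u',v'$, possibly equal,

$$a_{u'}+a_{v'}=a_u+a_v\ \text{ and }\ \{u',v'\}\ne\{u,v\}\quad\Longrightarrow\quad\phi(u')+\phi(v')>\phi(u)+\phi(v).$$

The next lemma combines the routing method of Beneš [4] with the convexity argument of Behrend [3], in the randomized form of Green and Wolf [9]. Behrend's construction has also been used to obtain sharp lower bounds for subset sum [1].

**Lemma 1.** *Fix $d\ge6$. Let $G$ be a bipartite graph of maximum degree at most three with $k$ vertices on each side. Let $A_1,A_2\subseteq\{1,\dots,k^2\}$ be disjoint sets, each of size at least $k^{1+4/d}$. In polynomial time one can find*

1. *a set $F$ of $O(k^{1-3/d})$ edges of $G$;*
2. *a bipartite graph $H$ with $O(k^{1+1/d})$ edges, obtained from $G-F$ by discarding isolated vertices and inserting an even number of new vertices into each edge;*
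3. *a rigid labeling of $H$ with left labels in $A_1$ and right labels in $A_2$.*

*Proof.* Let $L=\lceil k^{1/d}\rceil$ and $\Gamma=\{0,\dots,L-1\}^d$. We draw $G$ in $\Gamma$, distribute the available labels over $\Gamma$, and then choose among them.

*Drawing the graph.* Every permutation $\sigma$ of $\Gamma$ is a product of $2d-1$ permutations which change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. To see this, let $\bar\gamma$ denote $\gamma$ without its first coordinate. Form a bipartite multigraph with an edge from $\bar\gamma$ to $\overline{\sigma\gamma}$ for each $\gamma\in\Gamma$. It is $L$-regular, so by König's theorem it has a proper edge coloring $i(\gamma)\in\{0,\dots,L-1\}$. Each step of

$$\gamma\ \mapsto\ (i(\gamma),\bar\gamma)\ \mapsto\ (i(\gamma),\overline{\sigma\gamma})\ \mapsto\ \sigma\gamma$$

is then a permutation. The outer steps change only the first coordinate. The middle step preserves it, and is factored by induction on $d$.

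Place each side of $G$ injectively in $\Gamma$. Split the edges into three matchings, extend each matching to a permutation of $\Gamma$, and factor it as above. Each edge becomes a walk made of $2d-1$ segments parallel to the axes. For a given factor, a grid point lies on at most $L$ segments, since they all start on one line through that point.

Insert two new vertices into the edge for each grid point on each of its segments, in order, and give them that point as their *position*. In the resulting graph $G'$, each edge of $G$ has become a path with $O(L)$ vertices. Each position holds $O(L)$ vertices, and adjacent vertices have equal or neighboring positions.

*Distributing the labels.* Take a prime $M\in(k^2,2k^2]$ and let $s=\lfloor M/(2L)\rfloor$. The *box* of $\gamma\in\Gamma$ is $s\gamma+\{0,\dots,s-1\}^d$. The boxes are disjoint and lie in $[0,M/2)^d$. Choose $\theta,\eta\in\mathbb Z_M^d$ independently and uniformly, and let $z(a)\in\{0,\dots,M-1\}^d$ represent $a\theta+\eta$.

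The points $z(a)$, for $1\le a\le k^2$, are uniform and pairwise independent. The number of $a\in A_i$ that land in a given box thus has mean

$$\mu_i\ge|A_i|(4L)^{-d}=\Omega(L^4)$$

and variance at most $\mu_i$. Call a position *poor* if this number is below $\mu_i/2$ for $i=1$ or $i=2$. By Chebyshev's inequality, a given position is poor with probability $O(L^{-4})$.

Let $F$ consist of the edges of $G$ whose paths contain a vertex in a poor position. Then $\mathrm E|F|=O(kL^{-3})$. By trying all $M^{2d}$ pairs $(\theta,\eta)$, we find one for which $|F|=O(kL^{-3})$. Let $H$ be the union of the remaining paths in $G'$.

*Choosing the labels.* Call two vertices *close* if their positions differ by at most $2\sqrt d+1$ in every coordinate. Each vertex is close to $O(L)$ vertices.

Label the vertices of $H$ one at a time. Give $v$ an element $a_v$ of $A_1$ or $A_2$, according to its side, such that $z(a_v)$ lies in the box of its position. In doing so, avoid all numbers $a+a'-a''$ and $(a+a')/2$, where $a,a',a''$ are labels, not necessarily distinct, already given to vertices close to $v$. There are $\Omega(L^4)$ candidates and only $O(L^3)$ numbers to avoid, so the choice is possible.

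The labeling is injective, since two vertices with equal labels would have the same position and hence be close. Moreover,

$$u\ne v,\quad u,v,u',v'\text{ pairwise close},\quad a_u+a_v=a_{u'}+a_{v'}\quad\Longrightarrow\quad\{u,v\}=\{u',v'\}.\tag{2}$$

Indeed, if the two pairs were different, they would be disjoint by injectivity. The last of these vertices to be labeled would then have received a forbidden number.

Put $z_v=z(a_v)$ and $\phi(v)=\|z_v\|^2$. Suppose that $uv$ is an edge, that $a_{u'}+a_{v'}=a_u+a_v$, and that $\phi(u')+\phi(v')\le\phi(u)+\phi(v)$. The vectors $z_u+z_v$ and $z_{u'}+z_{v'}$ are congruent modulo $M$ and lie in $[0,M)^d$, so they are equal. The parallelogram law now gives

$$\|z_{u'}-z_{v'}\|\le\|z_u-z_v\|\le2s\sqrt d .$$

All four points therefore lie in one ball of diameter at most $2s\sqrt d$, and so the four vertices are pairwise close. By (2), $\{u',v'\}=\{u,v\}$. Hence the labeling is rigid. ∎

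### 3.2. Fisher's Statistic and the Likelihood Ratio

Lemma 1 allows the labels to come from any sufficiently large sets. We shall use primes, for the following reason.

**Lemma 2.** *Let $P$ be sufficiently large, and let $T$ be a $2\times n$ table whose entries are primes in $(P,3P/2]$. If $T'$ has the same margins and either $W(T')=W(T)$ or $V(T')=V(T)$, then $T'$ and $T$ have the same multiset of entries.*

*Proof.* Suppose $W(T')=W(T)$. There is a prime in $(3P/2,2P]$, and it does not divide $W(T)$. All entries of $T'$ are therefore below $2P$. For a prime $p>P$, the exponent of $p$ in $W$ is then, for either table, the number of entries that are at least $p$. Taking for $p$ the $i$th largest entry of $T$, we see that the $i$th largest entry of $T'$ is at least as large. The two totals agree, so equality holds for every $i$.

Suppose instead $V(T')=V(T)$. An entry of $T'$ greater than one is at most $3P$ and has only prime factors above $P$, so it is prime. The exponent of a prime $p$ in $V$ is then $p$ times the number of entries equal to $p$. Each prime thus occurs equally often in the two tables, and these occurrences account for all $2n$ cells. ∎

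**Theorem 5.** *Suppose that, for some $\epsilon>0$, the point problem for $W$ or for $V$ can be solved for two rows in time $\exp(O(N^{1/2-\epsilon}))$, even if only when a table attaining $t$ is supplied. Then, for some $\delta>0$, the satisfying assignments of a formula with $k$ clauses can be counted in time $\exp(O(k^{1-\delta}))$.*

*Proof.* In a bipartite graph, a vertex of degree above three can be replaced by a path $v_1wv_2$, with two of its edges moved to $v_1$ and the others to $v_2$. This preserves the number of perfect matchings. Repeating it reduces all degrees to at most three, and increases the size by a constant factor. By Theorem 3, it suffices to count the perfect matchings of a graph $G$ as in Lemma 1 in time $\exp(O(k^{1-\delta'}))$ for some $\delta'>0$.

Fix an integer $d\ge\max\{6,3/\epsilon\}$ and let $P=\lceil k^{1+5/d}\rceil$. By the prime number theorem, there are at least $P/(3\ln P)$ gaps between consecutive primes in $(P,3P/2]$. At most $P/(8\ln P)$ of them are longer than $4\ln P$. By the pigeonhole principle, we can find an integer $h\in[1,4\ln P]$ and a set $A$ of $\Omega(P/\ln^3P)$ integers, all congruent modulo $3h$, such that $a$ and $a+h$ are primes in $(P,3P/2]$ for every $a\in A$. Apply Lemma 1 with $A_1$ the smaller half of $A$ and $A_2$ the larger half.

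Direct the edges of a perfect matching to the left and all other edges to the right. This identifies the perfect matchings of $G$ with the orientations having indegree $1$ at each left vertex and indegree $\deg v-1$ at each right vertex $v$.

Consider each of the $2^{|F|}$ orientations of $F$ in turn. Its extensions are the orientations of $G-F$ with certain prescribed indegrees. A bipartite matching computation, assigning edges to their heads, finds an extension or shows that there is none. Suppose there is one. Inserting vertices of prescribed indegree one into an edge does not change the number of orientations. We are left with counting the orientations of $H$ with given indegrees $b(v)$, and we know one of them. We may assume that $H$ has an edge.

Associate with each such orientation a table having one column for each edge $uv$ of $H$, where $u$ is the left end. The column is

$$\begin{pmatrix}a_u+h\\ a_v\end{pmatrix}\ \text{ if the edge points to }u,\qquad\begin{pmatrix}a_u\\ a_v+h\end{pmatrix}\ \text{ if it points to }v.$$

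A vertex $v$ contributes $b(v)$ entries $a_v+h$ and $\deg v-b(v)$ entries $a_v$, all in the same row. These tables therefore have the same margins, the same values of $W$ and $V$, and the same probability. Distinct orientations give distinct tables. Let $T$ be the table of the known orientation.

We claim that every $T'\in\Sigma_{rc}$ that ties with $T$ arises in this way. By Lemma 2, it has the same entries as $T$. Each entry is uniquely of the form $a_w$ or $a_w+h$, and we say that it *belongs* to $w$.

Suppose that column $uv$ of $T'$ contains $a_{u'}+ih$ and $a_{v'}+i'h$, where $i,i'\in\{0,1\}$. Their sum is $a_u+a_v+h$. Reduction modulo $3h$ gives $i+i'=1$, and hence $a_{u'}+a_{v'}=a_u+a_v$. Exactly $\deg w$ entries belong to $w$, so

$$\sum_{\text{columns}}\big(\phi(u')+\phi(v')\big)=\sum_w\phi(w)\deg w=\sum_{uv}\big(\phi(u)+\phi(v)\big).$$

Rigidity now forces $\{u',v'\}=\{u,v\}$ in every column.

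In each column, the entry belonging to the left vertex is strictly the smaller one. These smaller entries sum to $r_1$, so all of them lie in the first row. Thus $T'$ is the table of an orientation. It has $b(v)$ entries equal to $a_v+h$, so this orientation has the prescribed indegrees. This proves the claim.

The number of orientations is therefore the point probability at $T$ divided by the probability of $T$ itself. The latter can be computed in polynomial time. The table has total $N=O(Pk^{1+1/d})=O(k^{2+6/d})$, and

$$(2+6/d)(1/2-\epsilon)\le1-\epsilon .$$

The entire computation takes time $\exp(O(k^{1-3/d}+k^{1-\epsilon}))$. ∎

### 3.3. Pearson's Statistic

In the proof of Theorem 2, each private prime imposed a congruence on the first row. We now use such congruences to express the constraints of a formula.

With $\Delta$ as in Theorem 4, fix $0<\alpha\le1/(40(\Delta+21))$ and put

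$$P=\lceil k^{1+\alpha}\rceil,\qquad y=\lceil k^{1-\alpha}\rceil,\qquad B=\lceil k^{2\alpha}\rceil,\qquad K=(2B^2+1)^{\Delta+21}=O(k^{1/10}).$$

Call residues $\beta_1,\dots,\beta_q$ modulo $p$ *independent* if $\sum\lambda_i\beta_i\not\equiv0$ for every nonzero integer vector $\lambda$ with all $|\lambda_i|\le B^2$.

**Lemma 3.** *Let $p\in(P,2P]$ be prime, let $\beta_1,\dots,\beta_q$ be independent modulo $p$ with $q\le\Delta$, and let $R\subseteq\{0,1\}^q$ have between one and seven elements. In polynomial time one can find a residue $\tau$ and integers $s_1,\dots,s_f\in(y,2y]$, with $f\le21$, such that the congruence*

$$\sum_{i=1}^q\beta_i\xi_i^2+\sum_{l=1}^fs_l^{-1}\zeta_l^2\equiv\tau\pmod p\tag{3}$$

*has the following properties.*

(a) *Every $\xi\in R$ extends to a solution with a nonzero $\zeta\in\{0,1\}^f$.*

(b) *Every solution with all coordinates in $\{0,\dots,B\}$ has $\xi\in R$.*

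*Proof.* Let

$$E(a)=\sum_{y<s\le2y}\exp(2\pi i\,as^{-1}/p),$$

with inverses taken modulo $p$. Weil's bound for Kloosterman sums, with the usual completion of the sum, gives $|E(a)|=O(\sqrt p\ln p)$ for $a\not\equiv0$ [11, Chapters 11 and 12]. Also $\sum_a|E(a)|^2=py$. For every residue $\rho$, the number of triples of integers in $(y,2y]$ whose inverses sum to $\rho$ is therefore

$$\frac1p\sum_{a\bmod p}E(a)^3e^{-2\pi ia\rho/p}=\frac{y^3}{p}+O(y\sqrt p\ln p)\ge\frac{y^3}{2p}.$$

Write $\beta(\sigma)=\sum\beta_i\sigma_i$. Choose $\tau$ uniformly. Then, independently for each $\sigma\in R$, choose a uniform triple whose inverses sum to $\tau-\beta(\sigma)$. Let $s_1,\dots,s_f$ list these triples. Property (a) holds: for $\xi=\sigma$, let $\zeta$ be one on the triple of $\sigma$ and zero elsewhere.

For (b), fix $(\xi,\zeta)$ with coordinates in $\{0,\dots,B\}$ and with $\xi\notin R$. We bound the probability that it solves (3). There are two cases.

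1. *The vector $\zeta$ is not constant on some triple.* Since $B^2<p$, the three squares are not all congruent. Condition on $\tau$ and on the other triples. Then (3) and the prescribed sum are two linearly independent equations in the three inverses. They define a line, on which some coordinate determines the other two. At most $y$ triples satisfy both equations, so the probability is at most $2p/y^2$.

2. *The vector $\zeta$ has a constant value $\zeta_\sigma$ on the triple of each $\sigma$.* Then (3) reads
$$\sum_i\beta_i\xi_i^2-\sum_\sigma\zeta_\sigma^2\beta(\sigma)+\Big(\sum_\sigma\zeta_\sigma^2-1\Big)\tau\equiv0 .$$
If $\sum\zeta_\sigma^2\ne1$, the coefficient of $\tau$ is nonzero modulo $p$, since $7B^2<p$. The probability is then $1/p$. If $\sum\zeta_\sigma^2=1$, the congruence says that $\sum\beta_i(\xi_i^2-\sigma_i)\equiv0$ for one $\sigma\in R$. Independence would give $\xi=\sigma$, so the probability is zero.

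There are at most $K$ vectors $(\xi,\zeta)$, and $K(2p/y^2+1/p)<1$. Some choice therefore satisfies (b). Exhaustive search finds a choice satisfying (a) and (b) in polynomial time. ∎

**Lemma 4.** *Let $G$ be a simple graph with at most $4k$ vertices and maximum degree at most $\Delta$. In polynomial time one can assign distinct primes $p_v\in(P,2P]$ to its vertices so that, for every $v$, the residues $p_u^{-1}$ of the neighbors $u$ of $v$ are independent modulo $p_v$.*

*Proof.* Assign the primes one at a time, maintaining the property on the subgraph induced by the vertices already treated. A new vertex $w$ could violate it in two ways.

First, $p_w^{-1}$ could occur with a nonzero coefficient in a relation modulo $p_v$, for a treated neighbor $v$. Each such relation allows at most one residue of $p_w$ modulo $p_v$, and so excludes at most one prime in $(P,2P]$.

Second, the treated neighbors $u$ of $w$ could satisfy a relation $\lambda\ne0$ modulo $p_w$. Then $p_w$ divides

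$$\sum_u\lambda_u\prod_{u'\ne u}p_{u'} .$$

This integer is nonzero, because it is not divisible by $p_u$ when $\lambda_u\neq0$. Its absolute value is at most $\Delta B^2(2P)^{\Delta-1}<P^\Delta$, so it excludes fewer than $\Delta$ primes.

Together with the primes already used, at most $4k+O(K)$ primes are excluded. There are $\Omega(P/\ln P)$ to choose from. ∎

**Theorem 6.** *Suppose that, for some $\epsilon>0$, one can decide in time $\exp(O(N^{1/3-\epsilon}))$ whether $\chi^2$ takes a given value on the $2\times n$ tables with given margins. Then the Satisfiability Hypothesis is false. The same conclusion follows if the point or calibration problem for $\chi^2$ can be solved in this time.*

*Proof.* Take $\alpha\le\epsilon$, and consider a formula with $k$ clauses produced by Theorem 4. Let $G$ be the graph that joins each clause to its variables. For a variable $v$, let $R_v$ consist of the two constant $0/1$ vectors on its edges. For a clause $v$, let $R_v$ consist of the assignments to its variables that satisfy it.

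Choose primes by Lemma 4. At each vertex $v$, apply Lemma 3 to the prime $p_v$, the residues $p_u^{-1}$ of the neighbors, and the set $R_v$. This gives a residue $\tau_v$ and integers $s_{v,l}$.

Make a column of sum $p_up_v$ for each edge $uv$, and a column of sum $p_vs_{v,l}$ for each $v$ and $l$. Then $n=O(k)$, all column sums lie in $(Py,4P^2]$, and

$$N=O(k^{3+2\alpha}).$$

Given a first row $x$ and a vertex $v$, let $\xi$ list the entries of $x$ on the edges at $v$, and let $\zeta$ list its entries in the columns $p_vs_{v,l}$. These are the only columns whose sums are divisible by $p_v$. Reducing $p_vS(x)$ modulo $p_v$, we find that

$$S(x)-\tau_v/p_v\text{ has denominator prime to }p_v\iff\text{(3) holds at }v.\tag{4}$$

Let $\Lambda=\operatorname{lcm}(1,\dots,2y)=e^{O(y)}$ and

$$\mathcal T=\Big\{t\in\Big[0,\frac{n}{Py}\Big]:\ t-\sum_v\frac{\tau_v}{p_v}\in\Lambda^{-1}\mathbb Z\Big\}.$$

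This set has at most $\Lambda+1$ elements. We claim that the formula is satisfiable if and only if $S$ takes a value in $\mathcal T$ for some $r_1\in\{1,\dots,N-1\}$.

Suppose there is a satisfying assignment. Put the value of each variable on all of its edges, and fill in the other columns using Lemma 3(a). This gives a nonzero $x\in\{0,1\}^n$, so $1\le r_1\le n<N$ and $S(x)\le n/(Py)$. The denominator of $S(x)-\sum\tau_v/p_v$ divides $\Lambda\prod p_v$, and by (4) it is prime to every $p_v$. Hence $S(x)\in\mathcal T$.

Conversely, suppose $S(x)\in\mathcal T$. By (4), the congruence (3) holds at every vertex. Furthermore,

$$\sum_jx_j^2\le4P^2S(x)\le4nP/y=O(k^{1+2\alpha}),$$

so only $O(k^{1-2\alpha})$ entries of $x$ exceed $B$. Call a vertex *bad* if one of its columns contains such an entry. Each column concerns at most two vertices, so there are $O(k^{1-2\alpha})$ bad vertices. At every other vertex, Lemma 3(b) gives $\xi\in R_v$.

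Give each variable that is not bad the common value on its edges, and set the other variables arbitrarily. A falsified clause must be bad or contain a bad variable. Thus only $O(k^{1-2\alpha})$ clauses are falsified, which is fewer than $\kappa k$. By Theorem 4 the formula is satisfiable, and the claim is proved.

Testing every pair $(r_1,t)$ with the assumed algorithm takes time

$$\exp\Big(O\big(k^{1-\alpha}+k^{(3+2\alpha)(1/3-\epsilon)}\big)\Big)=\exp(O(k^{1-\alpha})).$$

Since $k\le k_0(\ln k_0)^{O(1)}$, this decides the original formula in time $\exp(O(k_0^{1-\alpha/2}))$. Finally, a solution of the point or calibration problem tells us whether a value is attained, which gives the last assertion. ∎

## 4. CONCLUDING REMARKS

Under the Satisfiability Hypothesis, the polynomial time counting method for two rows does not extend to the exact distribution of any of the three statistics. For Fisher's test and the likelihood ratio test, the network recursion already has the best possible exponent. The difference between $1/2$ and $1/3$ comes from the cost of linking two primes $p$ and $q$ in one column. For $W$ and $V$ they are the two entries, and the column holds $p+q$ subjects. For $\chi^2$ they must both divide the column sum, which is then at least $pq$. The lower bounds concern exact answers, and estimates to a fixed accuracy remain available by sampling [10].

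Two questions are left open. We have not determined the exponent of the calibration problem for $\chi^2$, because the congruences used in Theorem 2 are available for an equation but not for an inequality. Also, Theorem 5 applies to an arbitrary threshold, and to the $p$-value and mid-$p$-value of an observed table taken together. It does not show that the $p$-value of an observed table, taken alone, has exponent $1/2$.
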